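# THE HALF-GAP RULE IN FREE MATERIAL OPTIMIZATION WITH UNILATERAL CONTACT

Claude

*Autonomous unpublished manuscript*

*Abstract.* When a gap separates an elastic body from a rigid frictionless obstacle, the work of the loads differs from the potential energy criterion which is usually optimized in its place. We prove that the infimum of the work over free materials equals the optimal value of the convex potential energy problem with half the gap. The setting is linear elasticity in two or three dimensions, with finitely many linearly independent surface loads, no volume forces, and no positive lower bound on the stiffness. In the plane the rule also holds for sheets of variable thickness. For nonnegative gaps and weighted sums of works, the usual design is optimal within the factor 4/3. A plane example shows that, for free materials, this factor is sharp and the independence of the loads cannot be omitted.

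*Keywords*: free material optimization, unilateral contact, compliance, relaxation, Braess paradox

*MSC 2020*: 74P05, 74M15, 49J45

## 0. Introduction

Free material optimization, introduced in [3], [17], takes the whole elasticity tensor as the design variable and minimizes the work of the applied loads. For a body with fixed supports this work is determined by the minimal potential energy, and the design problem is convex. The identity is lost if the body must close a gap before it meets an obstacle. Mach [11, Sec. 1.1] points this out and adopts the potential energy as the criterion. The convex models of [2], [8], [10], [16] do the same; see also [9] for prescribed displacements. Minimization of the work itself has a variational inequality as a constraint. Such problems have been treated by local numerical methods (cf. [12], [19]), and the global optimum does not seem to have been identified.

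This article asks what the least possible work is. The answer is given by the convex problem with the gap divided by two. We prove this for any finite family of linearly independent surface loads, for free materials in dimensions two and three and for plane sheets, provided that the stiffness may approach zero (Theorem 4.2). For nonnegative gaps and weighted sums of works, the design computed with the full gap loses at most the factor 4/3 (Theorem 5.1). This is sharp for plane free materials (Sec. 6).

The lower bound by the half-gap problem follows from duality. This bound and the constant 4/3 have counterparts for traffic networks with affine costs, due to Roughgarden and Tardos [18]. The analogy between traffic and mechanical networks goes back to [6]. In a network, weakening the links does not in general lead to the lower bound. Our main task is to show that in an elastic body it does. After a weakening on a set of arbitrarily small measure, the body responds to each of the independent loads with nearly any statically admissible stress chosen in advance (Theorem 4.1).

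The weakening is done in thin walls of degenerate material. Such walls were used by Milton, Briane and Harutyunyan [13] to construct effective tensors; see [4] for recent work on that problem. The closest result is that of Milton and Camar-Eddine [14]. They determine the possible pairs of average stress and strain in porous composites, and they explain how rank-one materials guide the stress in a single experiment. The walls below guide any finite number of stress fields at once, and they couple distant parts of the body. Nonlocal limits of elastic composites are known from [5], where arbitrarily stiff materials are allowed. Here the stiffness is only decreased.

## 1. Mathematical formulation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Up to a set of surface measure zero, its boundary $\Gamma$ is the union of disjoint relatively open sets $\Gamma_0\ne\emptyset$, $\Gamma_f$ and $\Gamma_c$. A measurable unit vector field $\xi$ and a measurable real function $g$, the gap, are given on $\Gamma_c$. Put

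$$V:=\{v\in[H^1(\Omega)]^d:\ v=0\text{ on }\Gamma_0\},\qquad K:=\{v\in V:\ v\cdot\xi\le g\text{ a.e. on }\Gamma_c\}.$$

For $\alpha>0$, the set $\alpha K$ corresponds to the gap $\alpha g$.

**Assumption.** $K\neq\emptyset$, and all loads are surface loads $f\in[L^2(\Gamma_f)]^d$.

Let $\mathbb S$ be the Euclidean space of symmetric $d\times d$ matrices and $\mathbb I$ the identity on $\mathbb S$. Let $H:=L^2(\Omega;\mathbb S)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The small strain tensor is denoted by $e(v)$. A *material* is a bounded measurable field $E$ of symmetric positive semi-definite operators on $\mathbb S$. It is *coercive* if $E\ge\kappa\mathbb I$ a.e. for some $\kappa>0$. Define

$$\ell_f(v):=\int_{\Gamma_f}f\cdot v\,d\Sigma,\qquad \Pi_f(E,v):=\tfrac12(Ee(v),e(v))-\ell_f(v).$$

For coercive $E$, the functional $\Pi_f(E,\cdot)$ has a unique minimizer $u$ in $K$. The two criteria to be compared are

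$$W_f(E):=\tfrac12\ell_f(u),\qquad P_f^\alpha(E):=-\inf_{v\in\alpha K}\Pi_f(E,v).$$

The first is the work, normalized as in [11]. The second is defined for every material. As a supremum of weakly* continuous affine functions of $E$, it is convex and weakly* lower semi-continuous. The criterion used in [11] is $P^1_f$.

### 1.1. Optimal design of material

Let $\bar t,\overline V>0$. The admissible set $\mathcal U$ is one of the following.

* **(F)** Free materials: all materials with $\operatorname{tr}E\le\bar t$ a.e. and $\int_\Omega\operatorname{tr}E\,dx\le\overline V$.
* **(S)** Sheets, for $d=2$ only: all $E=\varrho E_0$ with $0\le\varrho\le\bar t$ and $\int_\Omega\varrho\,dx\le\overline V$. Here $E_0$ is a fixed constant positive definite tensor.

Both sets are convex and weakly* sequentially compact, and both contain coercive materials.

Given loads $f_1,\dots,f_k$, write $W:=(W_{f_j})_{j=1}^k$ and $P^\alpha:=(P^\alpha_{f_j})_{j=1}^k$. Let $\Phi(y)$ be either $\max_jy_j$ or $\sum_jw_jy_j$ with positive weights. The problem is to determine

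$$\inf\{\Phi(W(E)):\ E\in\mathcal U,\ E\text{ coercive}\}.\tag{1.1}$$

## 2. Formulation in stresses

For $\tau\in H$ let

$$A_E(\tau):=\sup_{\theta\in H}\{(\tau,\theta)-\tfrac12(E\theta,\theta)\},\qquad B_f(\tau):=\sup_{v\in K}\{\ell_f(v)-(\tau,e(v))\}.$$

Both functionals are convex and weakly lower semi-continuous, and $B_f$ has a continuous affine minorant.

If $\tau(x)$ lies in the range of $E(x)$ a.e., then $A_E(\tau)=\frac12\int_\Omega E^{-1}\tau\cdot\tau\,dx$, with the inverse taken on the range. Otherwise $A_E(\tau)=+\infty$. The inequality $E'\le E$ implies $A_{E'}\ge A_E\ge c\|\cdot\|^2$ for some $c=c(E)>0$. If $E_m\downarrow E$ a.e., then $A_{E_m}\uparrow A_E$.

We call $\tau$ *statically admissible* for $f$ if $B_f(\tau)<\infty$. For regular data, $B_f(\tau)$ is the integral of the contact pressure multiplied by the gap. Let $\mathcal S$ be the space of divergence-free fields in $H$, and let $\mathcal S_c$ consist of those with compact support in $\Omega$.

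**Lemma 2.1.** *Statically admissible fields belong to $\mathcal S$, and $B_f(\tau+\omega)=B_f(\tau)$ for $\omega\in\mathcal S_c$. Suppose that $f_1,\dots,f_k$ are linearly independent and $B_{f_j}(\tau_j)<\infty$ for all $j$. Then $\tau_1,\dots,\tau_k$ are linearly independent, and $\tau_i$ is the only element of their span which is statically admissible for $f_i$.*

*Proof.* Let $V_0$ consist of all $v\in V$ vanishing on $\Gamma\setminus\Gamma_f$. Since $K+V_0=K$, finiteness of $B_f(\tau)$ forces $(\tau,e(v))=\ell_f(v)$ for all $v\in V_0$. In particular, $\tau\in\mathcal S$. The traces of $V_0$ are dense in $[L^2(\Gamma_f)]^d$, because $\Gamma_f$ is relatively open. Hence this identity determines $f$ linearly from $\tau$, which gives the last two assertions. Finally, a cut-off argument shows that $(\omega,e(v))=0$ for all $\omega\in\mathcal S_c$ and $v\in V$. □

**Lemma 2.2.** *Let $E$ be a material and $\alpha>0$.*

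(i) *$P_f^\alpha(E)=\inf_H(A_E+\alpha B_f)$. If this value is finite, it is attained at exactly one field $\sigma$.*

(ii) *If $u$ minimizes $\Pi_f(E,\cdot)$ on $\alpha K$, then $\sigma=Ee(u)$ and $\ell_f(u)=2A_E(\sigma)+\alpha B_f(\sigma)$.*

(iii) *If the value is finite and coercive materials $E_m$ decrease to $E$ a.e., then the corresponding minimizers satisfy*

$$\sigma_m\rightharpoonup\sigma,\qquad A_{E_m}(\sigma_m)\to A_E(\sigma),\qquad B_f(\sigma_m)\to B_f(\sigma).$$

*Proof.* For $v\in\alpha K$ and $\tau\in H$,

$$-\Pi_f(E,v)\le A_E(\tau)+\ell_f(v)-(\tau,e(v))\le A_E(\tau)+\alpha B_f(\tau).\tag{2.1}$$

Let $u$ be as in (ii), and take $v=u$, $\tau=Ee(u)$. The first inequality becomes an equality, and so does the second by the variational inequality for $u$. Since $A_E$ is strictly convex on its domain, this proves (ii). It also proves (i) for coercive materials.

In the situation of (iii),

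$$A_{E_m}(\sigma_m)+\alpha B_f(\sigma_m)=P^\alpha_f(E_m)\le P^\alpha_f(E),$$

so $\{\sigma_m\}$ is bounded. Along any subsequence converging weakly to some $\sigma$,

$$\liminf A_{E_m}(\sigma_m)\ge\sup_iA_{E_i}(\sigma)=A_E(\sigma),\qquad \liminf B_f(\sigma_m)\ge B_f(\sigma).$$

By (2.1), $\sigma$ is the unique minimizer, the minimum is $P^\alpha_f(E)$, and both terms converge. The choice $E_m=E+\mathbb I/m$ gives (i) when $P^\alpha_f(E)<\infty$. Otherwise (i) follows from (2.1). □

For $\alpha=1$ we denote the minimizer by $\sigma_f(E)$. By (ii),

$$W_f(E)=A_E(\sigma)+\tfrac12B_f(\sigma),\qquad \sigma=\sigma_f(E).\tag{2.2}$$

We use (2.2) to define $W_f(E)$ for non-coercive $E$, setting $W_f(E)=+\infty$ if $P^1_f(E)=+\infty$. This value equals $\frac12\ell_f(u)$ whenever an equilibrium displacement $u$ exists. Part (i) gives, for every material,

$$W_f(E)\ge P_f^{1/2}(E).\tag{2.3}$$

Thus the body minimizes $A_E+B_f$, whereas the designer would like it to minimize $A_E+\frac12B_f$.

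The triple $(\sigma,A_E(\sigma),B_f(\sigma))$ with $\sigma=\sigma_f(E)$ will be called the *response* of $E$ to $f$. Convergence of responses is understood weakly in the first component.

## 3. Construction of thin walls

We shall repeatedly use the following consequence of Korn's inequality and the Lax–Milgram lemma.

**Lemma 3.1.** *Let $D$ be a bounded Lipschitz domain, and let $\Lambda\in([H^1(D)]^d)^*$ vanish on infinitesimal rigid motions. Then there is $w\in[H^1(D)]^d$ such that $\int_De(w)\cdot e(v)\,dx=\Lambda(v)$ for all $v\in[H^1(D)]^d$, and $\|e(w)\|_{L^2(D)}\le C_D\|\Lambda\|$.*

### 3.1. Stress fields in the walls

A *grid* is a finite nonempty family $\mathcal G$ of open cubes (squares if $d=2$) of a lattice $h\mathbb Z^d$ with two properties. Any two of its cubes are joined by a chain in $\mathcal G$ whose consecutive members share a face. The closures of its cubes, and of all lattice cubes sharing a face with them, lie in $\Omega$.

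The *wall* of $Q\in\mathcal G$ is the set $\{x\in Q:\operatorname{dist}(x,\partial Q)<\delta\}$. Let $T_\delta$ be the union of the walls. For a vector $p$ we write $\hat p:=p\otimes p$.

**Proposition 3.1.** *Let $\tau_1,\dots,\tau_k\in\mathcal S$, a grid $\mathcal G$ and $\eta>0$ be given. There is a finite set $\mathcal F\subset\mathbb S^k$ such that, for every sufficiently small $\delta>0$, there are fields $\tau_1',\dots,\tau_k'$ with the following properties.*

(i) *$\tau_j'-\tau_j\in\mathcal S_c$ and $\|\tau_j'-\tau_j\|<\eta$.*

(ii) *On $T_\delta$, the tuple $(\tau_1',\dots,\tau_k')$ is piecewise constant on finitely many polyhedra and takes its values in $\mathcal F$. If $d=2$, each member of $\mathcal F$ spans a space of one of the forms*

$$\mathbb R\hat p,\qquad \operatorname{span}\{\hat p,\hat q\},\qquad \mathbb R(\hat p+a\hat q),\tag{3.1}$$

*where $p,q$ are linearly independent and $a\neq0$.*

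(iii) *If $\sigma\in\mathcal S$ and $\sigma(x)\in\operatorname{span}\{\tau_1'(x),\dots,\tau_k'(x)\}$ a.e. in $T_\delta$, then there are constants $c_1,\dots,c_k$ such that*

$$\int_Q\sigma\,dx=\sum_jc_j\int_Q\tau_j'\,dx\quad\text{for all }Q\in\mathcal G.$$

The point of (iii) is that the constants are the same in all cubes.

*Proof.* Each of Steps 1–4 adds to $\tau_j$ an element of $\mathcal S_c$ of norm less than $\eta/4$. In Steps 1–3 the modified field is again called $\tau_j$. Fix a Lipschitz domain $D\Subset\Omega$ containing the closed cubes of $\mathcal G$, and fix $\zeta\in C_c^\infty(D)$ equal to one near these cubes.

*Step 1. Smoothing.* Let $\tilde\tau_j$ be a mollification of $\tau_j$, and put $r_j:=\zeta(\tilde\tau_j-\tau_j)$. Apply Lemma 3.1 in $D$ to $v\mapsto(r_j,e(v))$. The field $r_j-e(w)$, extended by zero, belongs to $\mathcal S_c$ and is as small as we wish. Add it to $\tau_j$. Near the closed cubes the result is $\tilde\tau_j-e(w)$, and $\operatorname{div}e(w)=0$ there. By interior elliptic regularity the new field is smooth near these cubes.

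*Step 2. Separation of the tractions.* Let $F$ be a face of a cube of $\mathcal G$, with a fixed unit normal $\nu$. Choose a basis $m_1,\dots,m_d$ of $\mathbb R^d$ with $m_r\cdot\nu=1$, and write $\tau_j\nu=\sum_rq_{jr}m_r$ on $F$.

In the open unit cube of $\mathbb R^{d-1}$ fix $kd^2$ disjoint closed cubes. Arrange them in groups of $d$, indexed by $(j,r)$, so that the centres in each group are affinely independent. Divide $F$ into small congruent cubical cells, and put a scaled copy of this configuration in every cell.

Let $a_{jr}$ be constant on each cube of the groups $(j,r)$ and zero elsewhere. Its values are uniquely determined by requiring that $a_{jr}-q_{jr}$ be orthogonal to affine functions on every cell. By scaling, $\|a_{jr}\|_\infty\le C\|q_{jr}\|_\infty$. Hence $a_{jr}\rightharpoonup q_{jr}$ in $L^2(F)$ as the cells shrink.

The functional

$$v\mapsto\int_F\sum_r(a_{jr}-q_{jr})\,m_r\cdot v\,d\Sigma$$

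vanishes on rigid motions. By compactness of the trace, its norm on $H^1$ of either adjacent lattice cube tends to zero. Apply Lemma 3.1 to it in the cube with outer normal $\nu$, and to its negative in the other cube. Together the two fields form a small element of $\mathcal S_c$. Add these elements for all faces. Then, for $Q\in\mathcal G$ with outer normal $n$, and for $v\in[H^1(Q)]^d$,

$$\int_Q\tau_j\cdot e(v)\,dx=\sum_{F\subset\partial Q}(n\cdot\nu)\int_F\sum_ra_{jr}\,m_r\cdot v\,d\Sigma.\tag{3.2}$$

*Step 3. Bars.* Fix $Q\in\mathcal G$. Let $X\subset\partial Q$ be one of the small closed cubes on which some $a_{jr}$ has a value $a\ne0$. The prism

$$Z:=\{y+tm_r:\ y\in X,\ |t|<\delta_0\}\cap Q$$

is called a *bar of index $j$*. Its direction is $m_Z:=m_r$ and its stress is $b_Z:=a\hat m_Z$. Choose $\delta_0$ so small that the bars in each cube have disjoint closures, and that each bar has distance greater than $\delta_0$ from all faces of its cube except its own.

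Let $Q'\subset Q$ be the concentric cube at distance $\delta_0$ from $\partial Q$. On $Q\setminus Q'$ define $\beta_j:=b_Z$ in the bars $Z$ of index $j$, and $\beta_j:=0$ elsewhere.

The lateral faces of a bar are free of traction. Therefore $\int_{Q\setminus Q'}\beta_j\cdot e(v)\,dx$ equals the right-hand side of (3.2) minus an integral $\Lambda(v)$ over the inner ends of the bars. These ends lie on $\partial Q'$, and $\Lambda$ vanishes on rigid motions by (3.2). Lemma 3.1 thus extends $\beta_j$ to $Q'$ in such a way that

$$\int_Q(\tau_j-\beta_j)\cdot e(v)\,dx=0\quad\text{for all }v\in[H^1(Q)]^d.$$

Consequently, the extension $r$ of $(\tau_j-\beta_j)|_Q$ by zero is divergence-free in $\mathbb R^d$. Let $x_Q$ be the centre of $Q$. For $t>0$, the field $r^t(x):=r(x_Q+(1+t)(x-x_Q))$ is divergence-free and compactly supported in $Q$. It tends to $r$ in $L^2$ as $t\to0$. Add $r^t-r$ to $\tau_j$, with $t$ small, in every cube. Now $\tau_j=\beta_j$ on $T_{\delta_1}$ for some $\delta_1\in(0,\delta_0)$.

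*Step 4. Layers.* Let $\delta<\delta_1$. Let $\gamma_j$ be the characteristic function of

$$\{t\in\mathbb R:\ (j-1)\delta/k<\operatorname{dist}(t,h\mathbb Z)<j\delta/k\},$$

and define $G_j$ by $G_j''=\gamma_j$, $G_j(0)=G_j'(0)=0$. Put

$$\phi_j(x):=\zeta(x)\sum_{r=1}^dG_j(x_r),\qquad \tau_j':=\tau_j+(\Delta\phi_j)I-\nabla^2\phi_j.$$

The added field belongs to $\mathcal S_c$. It tends to zero in $H$ as $\delta\to0$, because $\gamma_j\to0$ in $L^2_{\rm loc}(\mathbb R)$. This proves (i).

Let $N_r$ be the identity matrix with its $r$-th diagonal entry replaced by zero. Then

$$\tau_j'=\beta_j+\sum_r\gamma_j(x_r)N_r\quad\text{on }T_\delta.\tag{3.3}$$

The values of this tuple lie in a finite set independent of $\delta$. For $d=2$ the span at a point is $\mathbb RN_s$, $\operatorname{span}\{N_s,b_Z\}$, $\mathbb R(N_s+b_Z)$, $\operatorname{span}\{N_1,N_2\}$ or $\mathbb R(N_1+N_2)$. Here $Z$ is a bar on a face perpendicular to the $s$-th axis. Since bars are transversal to their faces, (ii) follows.

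*Step 5. Equilibrium in one wall.* Let $\sigma$ be as in (iii). By finiteness of $\mathcal F$, we can write $\sigma=\sum_j\lambda_j\tau_j'$ on $T_\delta$ with $\lambda_j\in L^2(T_\delta)$. Consider one cube, say $Q=(0,h)^d$. In its wall,

$$\sigma=\sum_Z\lambda_Zb_Z+\sum_r\mu_rN_r,\qquad \mu_r:=\sum_j\lambda_j\gamma_j(x_r),$$

where $\lambda_Z:=\lambda_j\chi_Z$ for a bar $Z$ of index $j$.

Call a coordinate $x_r$ *extreme* if $\min\{x_r,h-x_r\}<\delta$. Consider either of the two boxes in which only $x_s$ is extreme. There $\mu_r=0$ for $r\ne s$, and the $s$-th row of $N_s$ is zero. The $s$-th equilibrium equation therefore says that a linear combination of the distributions $m_Z\cdot\nabla\lambda_Z$, with nonzero coefficients, vanishes. Their supports are disjoint, so

$$m_Z\cdot\nabla\lambda_Z=0\quad\text{for each }Z.\tag{3.4}$$

The bars stay away from the points with two extreme coordinates. Hence $\sum_Z\lambda_Zb_Z$ is divergence-free in the whole wall. The diagonal field $\sum_r\mu_rN_r$ is then divergence-free as well, that is,

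$$\partial_r\sum_{i\ne r}\mu_i=0\quad\text{in the wall},\qquad r=1,\dots,d.\tag{3.5}$$

By (3.5), $\mu_s$ is a function $\bar\mu_s(x_s)$ of one variable where only $x_s$ is extreme. Now let $r\ne s$. On the set where $x_s$ is extreme, $x_r$ is arbitrary and the third coordinate (if any) is not extreme, (3.5) reads $\partial_r\mu_s=0$. Thus $\mu_s=\bar\mu_s(x_s)$ on this set too.

At points where exactly $x_r$ and $x_s$ are extreme and $\gamma_j(x_r)=\gamma_j(x_s)=1$, we obtain

$$\bar\mu_r(x_r)=\lambda_j(x)=\bar\mu_s(x_s).$$

These points form a product set. So there is a constant $c_j$ such that $\bar\mu_s=c_j$ a.e. on $\{t\in(0,h):\gamma_j(t)=1\}$, for every $s$.

Every fibre of a bar $Z$ of index $j$ crosses the layer $\gamma_j(x_s)=1$ parallel to its face. In that layer $\lambda_Z=\lambda_j=\mu_s=c_j$. By (3.4), $\lambda_Z=c_j$ a.e. on the part of $Z$ in the wall.

It follows that $\omega:=\sigma-\sum_jc_j\tau_j'$ vanishes at almost all points of the wall with at most two extreme coordinates. If $d=3$, the corner cubes remain. The field $\omega$ is diagonal and divergence-free in the wall, so $\omega_{rr}$ is constant along the segments in the wall parallel to the $r$-th axis. Hence $\omega$ vanishes in the corner cubes too.

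*Step 6. Equilibrium between cubes.* Let two cubes of $\mathcal G$ share a face perpendicular to the $s$-th axis. Take $r\ne s$ and a point inside this face where $\gamma_j(x_r)=1$ and the third coordinate (if any) is not extreme. Near this point $\sigma$ is diagonal, so $\partial_s\sigma_{ss}=0$. By (3.3), $\sigma_{ss}$ equals on each side the constant $c_j$ of the respective cube. The two constants therefore agree, and by the chain property they agree throughout $\mathcal G$.

Finally, $\omega|_Q$ is divergence-free and compactly supported in $Q$. Testing with linear displacements gives $\int_Q\omega\,dx=0$. □

### 3.2. Walls made of laminates

This subsection is needed only for sheets. Let $d=2$. We use the following standard facts on H-convergence of materials with common positive lower and upper bounds (cf. [1, Chaps. 1, 2]).

(a) H-convergence is metrizable, sequentially compact and local.

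(b) Suppose that $E_m$ H-converges to $E$, that $u_m\rightharpoonup u$ in $H^1$, and that $\operatorname{div}E_me(u_m)=0$. Then $E_me(u_m)\rightharpoonup Ee(u)$, and the energy densities converge in the sense of distributions.

(c) Fine layers of constant tensors $M_1,M_2$, parallel to $p$ and in proportions $\vartheta,1-\vartheta$, H-converge to the tensor $M$ given by

$$M^{-1}S\cdot S=\min\{\vartheta M_1^{-1}S_1\cdot S_1+(1-\vartheta)M_2^{-1}S_2\cdot S_2\}.$$

The minimum is taken over all decompositions

$$S=\vartheta S_1+(1-\vartheta)S_2,\qquad S_1-S_2\in\mathbb R\hat p.\tag{3.6}$$

The next lemma is a version of the construction of extremal materials by Milton and Cherkaev [15].

**Lemma 3.2.** *Let $L$ be one of the spaces* (3.1) *and let $\kappa>0$. There are iterated laminates $M_L^\varepsilon\le\kappa E_0$ of the phases $\kappa E_0$ and $\varepsilon\kappa E_0$ which decrease, as $\varepsilon\downarrow0$, to a tensor $M_L$ with range $L$.*

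*Proof.* Call a subspace attainable if it has the stated property. The pure phases show that $\mathbb S$ and $\{0\}$ are attainable.

Laminate two families attaining $L_1$ and $L_2$, with $p$ and $\vartheta\in(0,1)$ fixed. By (c), the resulting tensors $M^\varepsilon$ decrease as $\varepsilon\downarrow0$ and do not exceed $\kappa E_0$. The range of their limit consists of those $S$ for which $(M^\varepsilon)^{-1}S\cdot S$ stays bounded. These are exactly the matrices (3.6) with $S_i\in L_i$. Indeed, such a decomposition gives a bound. Conversely, given a bound, the minimizing pairs are bounded and their cluster points lie in $L_1\times L_2$.

Lamination of $\mathbb S$ and $\{0\}$ parallel to $p$ gives $\mathbb R\hat p$. Lamination of $\mathbb S$ and $\mathbb R\hat p$ parallel to $q$ gives $\operatorname{span}\{\hat p,\hat q\}$.

For the third space choose $\vartheta$ so that $b:=a/\vartheta\ne-1$, and put $y:=p+q$, $z:=p-bq$. The spaces $\operatorname{span}\{\hat y,\hat z\}$ and $\operatorname{span}\{\hat p,\hat q\}$ intersect in the line generated by

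$$b\hat y+\hat z=(1+b)(\hat p+b\hat q).$$

Laminate $L_1=\operatorname{span}\{\hat y,\hat z\}$ and $L_2=\mathbb R\hat p$ parallel to $q$. The admissible pairs are $S_1=t(\hat p+b\hat q)$, $S_2=t\hat p$. They give $S=t(\hat p+a\hat q)$. □

## 4. Solution of the problem

### 4.1. Realization of prescribed stresses

**Theorem 4.1.** *Let $f_1,\dots,f_k$ be linearly independent, let $E$ be a coercive material, and let $\tau_j$ be statically admissible for $f_j$. Then there are coercive materials $E_n\le E$ such that $\operatorname{meas}\{E_n\ne E\}\to0$ and, for all $j$,*

$$\sigma_{f_j}(E_n)\to\tau_j\ \text{ in }H,\qquad W_{f_j}(E_n)\to A_E(\tau_j)+\tfrac12B_{f_j}(\tau_j).$$

*If $d=2$ and $E=\varrho E_0$, one can take $E_n=\varrho_nE_0$.*

*Proof. Step 1. Degenerate materials.* Exhaust $\Omega$ by increasing connected open sets $\Omega_n\Subset\Omega$. For sufficiently small $h_n\to0$, the lattice cubes meeting $\Omega_n$ form a grid $\mathcal G_n$. The chain property holds because removing the $(d-2)$-dimensional skeleton of the lattice does not disconnect $\Omega_n$.

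Let $\pi_n$ replace a field by its mean value on each cube of $\mathcal G_n$, and by zero elsewhere. These orthogonal projections converge strongly to the identity in $H$.

Apply Proposition 3.1 with $\eta=1/n$. To each space $L$ spanned by a member of $\mathcal F$, assign a constant tensor $M_L\le E$ with range $L$, as follows. In general take $\kappa\mathbb I\le E$ and let $M_L$ be $\kappa$ times the orthogonal projection onto $L$. For sheets use Lemma 3.2 with $\kappa\le\varrho$.

Denote the walls by $T_n$, the modified fields by $\tau_j^n$, and their pointwise span by $L_n(x)$. Since $\mathcal F$ does not depend on $\delta$, we can choose the thickness so that

$$\operatorname{meas}T_n<\frac1n,\qquad \int_{T_n}M_{L_n(x)}^{-1}\tau_j^n\cdot\tau_j^n\,dx<\frac1n\quad\text{for all }j.$$

Put $D_n:=M_{L_n(x)}$ on $T_n$ and $D_n:=E$ elsewhere. Then $D_n\le E$ and $\limsup A_{D_n}(\tau_j^n)\le A_E(\tau_j)$.

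*Step 2. Their responses.* Fix $i$, and write $B:=B_{f_i}$. By Lemma 2.1, $B(\tau_i^n)=B(\tau_i)$. Hence $\sigma^n:=\sigma_{f_i}(D_n)$ exists and

$$A_{D_n}(\sigma^n)+B(\sigma^n)\le A_E(\tau_i)+B(\tau_i)+o(1).\tag{4.1}$$

The fields $\sigma^n$ are therefore bounded in $H$ and divergence-free. They satisfy $\sigma^n(x)\in L_n(x)$ a.e. in $T_n$. Proposition 3.1 (iii) yields

$$\pi_n\sigma^n=\sum_jc_j^n\,\pi_n\tau_j^n.$$

Here $\pi_n\tau_j^n\to\tau_j$, and these limits are linearly independent. Thus the coefficients are bounded. Since $\pi_n\sigma^n-\sigma^n\rightharpoonup0$, every weak cluster point of $\{\sigma^n\}$ lies in the span of $\tau_1,\dots,\tau_k$. It is statically admissible for $f_i$ by (4.1), and so it equals $\tau_i$ by Lemma 2.1.

Consequently $\sigma^n\rightharpoonup\tau_i$, and

$$\liminf A_{D_n}(\sigma^n)\ge A_E(\tau_i),\qquad\liminf B(\sigma^n)\ge B(\tau_i).$$

Together with (4.1), this shows that the response of $D_n$ to $f_i$ converges to

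$$(\tau_i,\ A_E(\tau_i),\ B_{f_i}(\tau_i)).\tag{4.2}$$

*Step 3. Coercive materials.* Fix $n$. Replace $M_L$ by $(1-\varepsilon)M_L+\varepsilon\kappa\mathbb I$, or by $M_L^\varepsilon$ in the case of sheets. This gives coercive materials $D_n^\varepsilon\le E$ decreasing to $D_n$. By Lemma 2.2 (iii), their responses converge to those of $D_n$.

*Step 4. Sheets.* Fix $n$ and $\varepsilon$. By (a) and (c) of Sec. 3.2, $D_n^\varepsilon$ is an H-limit of sheets which equal $E$ outside $T_n$ and take the values $\kappa E_0$ and $\varepsilon\kappa E_0$ in $T_n$. Let $u_m$ and $\sigma_m$ be their displacements and stresses under a load $f$.

The $u_m$ are bounded in $V$, so $u_m\rightharpoonup u\in K$ along a subsequence. By (b), $\sigma_m\rightharpoonup\sigma:=D_n^\varepsilon e(u)$. Since the energy densities are nonnegative, (b) also gives $\liminf(\sigma_m,e(u_m))\ge(\sigma,e(u))$. Pass to the limit in

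$$(\sigma_m,e(u_m))\le(\sigma_m,e(v))-\ell_f(v-u_m),\qquad v\in K.$$

It follows that $u$ solves the contact problem for $D_n^\varepsilon$. The choice $v=u$ gives convergence of the energies. By uniqueness and Lemma 2.2 (ii), the responses of these sheets converge to those of $D_n^\varepsilon$.

*Step 5. Conclusion.* The weak topology is metrizable on bounded subsets of $H$. A diagonal choice gives coercive $E_n\le E$ of the required form, equal to $E$ outside $T_n$, whose responses converge to (4.2) for all $i$. Convergence of the works follows from (2.2). Moreover, $A_E\le A_{E_n}$ implies

$$\limsup A_E(\sigma_{f_i}(E_n))\le A_E(\tau_i).$$

Since $\sqrt{A_E}$ is an equivalent Hilbert norm on $H$, the stresses converge strongly. □

### 4.2. Reduction to the problem with half the gap

Inequalities between vectors are understood componentwise.

**Theorem 4.2.** *Let $\mathcal U$ be the set* (F) *or* (S)*, and let $f_1,\dots,f_k$ be linearly independent. Then the closure of $\{W(E):E\in\mathcal U\text{ coercive}\}$ is the convex set*

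$$Y:=\{y\in\mathbb R^k:\ y\ge P^{1/2}(E)\text{ for some }E\in\mathcal U\}.$$

*The value* (1.1) *equals*

$$\inf_{E\in\mathcal U}\Phi(W(E))=\min_{E\in\mathcal U}\Phi(P^{1/2}(E)).\tag{4.3}$$

*Every weak\* cluster point of a minimizing sequence for* (1.1) *solves the problem on the right. Conversely, every solution of that problem is the $L^1$-limit of a minimizing sequence for* (1.1).

*Proof.* The set $\mathcal U$ is convex and weakly* sequentially compact, and the components of $P^{1/2}$ are convex and lower semi-continuous. Hence $Y$ is closed and convex, and the minimum in (4.3) exists. By (2.3), $Y$ contains all finite vectors $W(E)$ with $E\in\mathcal U$.

Let $y\in\mathbb R^k$ and $E\in\mathcal U$ satisfy $y\ge P^{1/2}(E)$. Fix a coercive $E^\circ\in\mathcal U$. For $0<t<1$, the material $E^t:=(1-t)E+tE^\circ$ is coercive and admissible, and

$$y^t:=(1-t)y+tP^{1/2}(E^\circ)\ge P^{1/2}(E^t).$$

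Start from the minimizer of $A_{E^t}+\frac12B_{f_j}$ and add a multiple of a nonzero element of $\mathcal S_c$. This leaves $B_{f_j}$ unchanged, while $A_{E^t}$ varies continuously and without upper bound. Thus there are fields $\tau_j$ with

$$A_{E^t}(\tau_j)+\tfrac12B_{f_j}(\tau_j)=y_j^t.$$

Apply Theorem 4.1. The resulting materials belong to $\mathcal U$, because they do not exceed $E^t$ and are sheets in case (S). Let $t\to0$ and choose a diagonal sequence. We obtain coercive $E_n\in\mathcal U$ with

$$E_n\to E\ \text{ in }L^1,\qquad W(E_n)\to y.$$

This proves the first assertion. Now take for $E$ a minimizer of $\Phi\circ P^{1/2}$, and take $y=P^{1/2}(E)$. Together with (2.3), this gives (4.3) and the last assertion. The assertion on cluster points follows from (2.3) and lower semi-continuity. □

**Remark 4.1.** In the plane setting of [11], with one nonzero load, the reduction of [11, Sec. 3] applies to $\frac12K$. It turns (4.3) for free materials into

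$$\inf_{E\in\mathcal U}W_f(E)=-\max_{0\le\varrho\le\bar t,\ \int_\Omega\varrho\le\overline V}\ \inf_{v\in\frac12K}\Big\{\frac12\int_\Omega\varrho|e(v)|^2\,dx-\ell_f(v)\Big\}.$$

Under the approximation assumptions of [11, Sec. 4.1], the discrete saddle values converge by [11, Theorem 4.2]. So the finite element method of that article computes the infimum of the work once the gap is halved.

**Remark 4.2.** We do not claim that the infimum of the work is attained. The minimizing sequences constructed above are not uniformly coercive, and no bound on their displacements is asserted.

## 5. Comparison of the two criteria

The following estimate adapts the argument used for the price of anarchy in [18], [7]. Independence of the loads is not needed.

**Theorem 5.1.** *Let $g\ge0$ and $\Phi(y)=\sum_jw_jy_j$. If $\tilde E$ minimizes $\Phi\circ P^1$ on $\mathcal U$, then*

$$\Phi(W(\tilde E))\le\frac43\min_{E\in\mathcal U}\Phi(P^{1/2}(E))\le\frac43\inf_{E\in\mathcal U}\Phi(W(E)).$$

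*Proof.* For $\tau\in H^k$ put

$$\mathcal A(\tau):=\inf_{E\in\mathcal U}\sum_jw_jA_E(\tau_j),\qquad \mathcal B(\tau):=\sum_jw_jB_{f_j}(\tau_j).$$

Since $0\in K$, we have $\mathcal B\ge0$. The function $A_E(\tau)$ is jointly convex in $E$ and $\tau$. Therefore $\mathcal A$ is convex. It is also finite, nonnegative and homogeneous of degree two, so $\sqrt{\mathcal A}$ is convex.

By Lemma 2.2, $\min_{\mathcal U}\Phi\circ P^\alpha=\inf(\mathcal A+\alpha\mathcal B)$. Hence $\sigma:=(\sigma_{f_j}(\tilde E))_j$ minimizes $\mathcal A+\mathcal B$, and $\tilde E$ realizes $\mathcal A(\sigma)$. With $a:=\mathcal A(\sigma)$ and $b:=\mathcal B(\sigma)$, we thus have $\Phi(W(\tilde E))=a+\frac12b$.

Let $a'$ and $b'<\infty$ be the values of $\mathcal A$ and $\mathcal B$ at any $\tau$. Comparison with $(1-t)\sigma+t\tau$ gives

$$a+b\le\big((1-t)\sqrt a+t\sqrt{a'}\big)^2+(1-t)b+tb',\qquad 0\le t\le1.$$

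Differentiation at $t=0$ yields

$$a+\tfrac12b\le\sqrt{aa'}+\tfrac12b'\le\tfrac14a+a'+\tfrac12b'.$$

As $b\ge0$, it follows that $\frac34(a+\frac12b)\le a'+\frac12b'$. Take the infimum over $\tau$ and use (2.3). □

## 6. Example

The configuration resembles the numerical example of [11, Sec. 6]. Let $\Omega=(-2,2)\times(0,l)$ with $l>1$. The top side is $\Gamma_0$, and $\Gamma_c=(-1,1)\times\{0\}$ with $\xi=(0,-1)$ and $g=l$. The relative interior of the remaining boundary is $\Gamma_f$. The load $f$ equals $\xi$ on the two outer parts of the bottom side and vanishes on the vertical sides. Consider the set (F) with $\bar t=1$ and $\overline V=2l$.

**Proposition 6.1.** *There is a constant $C$, independent of $l$, such that the following holds.*

(i) *Every minimizer $\tilde E$ of $P_f^1$ satisfies $W_f(\tilde E)\ge l$, whereas $\inf_{\mathcal U}W_f\le\frac34l+C$.*

(ii) *For the dependent loads $f$ and $f/2$,*

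$$\inf_{\mathcal U}\big(W_f+4W_{f/2}\big)\ge\tfrac{15}8l,\qquad \min_{\mathcal U}\big(P_f^{1/2}+4P_{f/2}^{1/2}\big)\le\tfrac74l+C.$$

Letting $l\to\infty$ shows that the constant in Theorem 5.1 cannot be lowered, and that (4.3) can fail for dependent loads.

*Proof. Step 1. Lower bounds.* The displacement $v=(0,x_2-l)$ belongs to $K$. It satisfies $e(v)=\hat\xi$ and $\ell_f(v)=2l$. Let $E\in\mathcal U$ with $P^1_f(E)<\infty$, let $\sigma=\sigma_f(E)$, and write $A_E(\sigma)=lz^2$ with $z\ge0$. Since $(Ee(v),e(v))\le\overline V=2l$, the Cauchy–Schwarz inequality gives $(\sigma,e(v))\le2lz$. Hence $B_f(\sigma)\ge2l(1-z)$, and

$$P_f^1(E)\ge l\big(1+(1-z)^2\big),\qquad W_f(E)\ge l(z^2-z+1).\tag{6.1}$$

*Step 2. The full gap.* Let $\chi$ be the characteristic function of $\{|x_1|>1\}$. Put $\tau^0:=\chi\hat\xi$ and $E^*:=\chi\,\hat\xi\otimes\hat\xi\in\mathcal U$. Then $B_f(\tau^0)=0$ and $A_{E^*}(\tau^0)=l$. By (6.1), the minimum of $P_f^1$ is $l$, and every minimizer has $z=1$ and $W_f\ge l$.

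*Step 3. Half the gap.* Let $D=(-2,2)\times(0,1)$. The functional $w\mapsto\ell_f(w)-\int_{\Gamma_c}w\cdot\xi\,d\Sigma$ vanishes on rigid motions. By Lemma 3.1 it is represented by a stress $\tau^1$ on $D$ which does not depend on $l$. Extend $\tau^1$ by zero. Then $B_f(\tau^1)\le2l$.

Let $E$ equal $\frac l{l+1}\cdot\frac13\mathbb I$ in $D$ and $\frac l{l+1}E^*$ elsewhere. This material is admissible. For $\tau:=\frac12(\tau^0+\tau^1)$ we have

$$A_E(\tau)\le\tfrac14l+C,\qquad B_f(\tau)\le l,\qquad A_E(\tau^0)\le l+C.$$

Thus $P_f^{1/2}(E)\le\frac34l+C$ and $P_f^1(E)\le l+C$. Theorem 4.2 completes the proof of (i).

*Step 4. Dependent loads.* Scaling of the displacement gives $4P_{f/2}^{1/2}=P_f^1$. The second inequality in (ii) therefore follows from Step 3, with a larger $C$. By (2.3) and (6.1),

$$W_f+4W_{f/2}\ge W_f+P_f^1\ge l(2z^2-3z+3)\ge\tfrac{15}8l.\qquad\square$$
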